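# Sharp Finite-time Bounds for Products of Random Matrices and the Stability Threshold of Linear Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error of linear stochastic approximation (LSA) with a fixed step size is governed by long products of $d\times d$ random matrices. Existing bounds on the norm of these products force the step size to decrease with $\log d$ and with the confidence level. We show that the singular values of such a product are close to those of a deterministic model from free probability, which identifies its norm with leading constant one. The factors may be independent or driven by a uniformly geometrically ergodic Markov chain. For a given total variance, the number of factors and the dimension enter the error only through logarithms. As a consequence, when the noise is spread over enough directions, the mean-square stability threshold is also the threshold for stability in operator norm, with high probability and with dimension-free constants. The proofs rest on an identity that expresses all partial products through the resolvent of one sum of random matrices.

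## 1. Introduction

We study the LSA algorithm for a linear system $\bar{\mathbf A}\theta^\star=\bar{\mathbf b}$ in $\mathbb R^d$. Given a step size $\alpha>0$ and an even sample size $n$, its iterates and their Polyak-Ruppert (PR) average are
$$
\theta_k=\theta_{k-1}-\alpha\{\mathbf A(Z_k)\theta_{k-1}-\mathbf b(Z_k)\},\qquad \bar\theta_n=\frac2n\sum_{k=n/2}^{n-1}\theta_k .
$$
The sequence $(Z_k)$ is

1. either i.i.d. with law $\pi$,
2. or a Markov chain with invariant law $\pi$.

In both cases $\pi(\mathbf A)=\bar{\mathbf A}$ and $\pi(\mathbf b)=\bar{\mathbf b}$. Errors are propagated by the products
$$
\Gamma^{(\alpha)}_{j:k}=(\mathrm I-\alpha\mathbf A(Z_k))\cdots(\mathrm I-\alpha\mathbf A(Z_j)).
$$
A standard route to finite-time bounds starts from their *exponential stability*, that is, the geometric decay of $\|\Gamma^{(\alpha)}_{j:k}\|$ (Guo and Ljung, 1995).

For independent factors, nonasymptotic bounds are due to Henriksen and Ward (2020) and Huang et al. (2022). If $n$ factors have contractive means and fluctuations of norm at most $R$, the latter work bounds the $q$-th moment norm of their product by $d^{1/q}\exp(qnR^2/2)$. Durmus et al. (2021a, 2022) applied this inequality to LSA. To control $p$ moments with dimension-free constants they take $q\asymp p\log d$. This gives $\alpha\lesssim a/(\mathrm C_{\mathbf A}^2\,p\log d)$, where $a$ is the contraction rate of the mean dynamics and $\mathrm C_{\mathbf A}$ bounds $\|\mathbf A(z)\|$.

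For Markovian factors, stability was studied by Durmus et al. (2021b). Durmus et al. (2022) obtain it when $\alpha t_{\rm mix}\lesssim a^2/(\mathrm C_{\mathbf A}^3\,p\log d)$. Recent work on inference for LSA relies on the same type of inequality (Samsonov et al., 2025; Butyrin et al., 2025). These results leave open the true size of the product, and hence the true range of stable step sizes.

For *sums* of random matrices, the analogous question has been answered. When the covariance of the entries has small norm, the spectrum is close to that of a free model (Bandeira et al., 2023, 2024; Brailovskaya and van Handel, 2024). Van Werde and Sanders (2023) treat Markovian sums. Extensions to polynomials have constants that depend on the degree (Bandeira et al., 2023, 2025), whereas $\Gamma^{(\alpha)}_{1:n}$ has degree $n$. Sharp results for long products concern invariant or otherwise homogeneous models, such as Brownian motions on matrix groups (Collins et al., 2018; Banna et al., 2025).

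**Contributions and organization of the paper.** To our knowledge, this paper gives the first sharp comparison with a free model for long products with arbitrary means and covariances.

- Section 2 writes all partial products as compressions of one resolvent $(\mathrm I-S)^{-1}$, where $S$ is *linear* in the noise.
- Section 3 locates the singular values of products of independent matrices (Theorem 1). It then shows that forgetting each fixed initial condition with probability $3/4$ implies high-probability stability in operator norm, at almost the same rate (Theorem 2).
- Section 4 gives the Markovian counterparts (Theorems 3 and 4), an explicit step-size condition, and a bound for the PR average.

The proofs are in the appendices. They use the theorem for sums as a black box, stated in Appendix D.

Several classical ideas also enter the proofs. The dyadic factorization of a triangular matrix goes back to Rademacher and Menshov; see also Kwapień and Pełczyński (1970). Placing a perturbation between two factors of a Green function is the Birman-Schwinger device. Linearization is due to Haagerup and Thorbjørnsen (2005). The ordering of creation and annihilation operators follows Haagerup (1979), Buchholz (1999), and Ricard and Xu (2006).

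## 2. Resolvent expansions for matrix products and LSA

Consider real $d\times d$ matrices $Y_k=M_k+X_k$, $1\le k\le n$, with $M_k$ deterministic. Write $\Gamma_{j:k}=Y_k\cdots Y_j$ and $M_{j:k}=M_k\cdots M_j$. Empty products equal $\mathrm I$.

**Linearizing the product.** Suppose that $\|M_{j:k}\|\le K$ for all $j\le k$, with $K\ge1$. Set
$$
\ell=\lceil\log_2(n+2)\rceil,\qquad u=K\sqrt\ell .
$$
A dyadic interval $I\subset\{0,\dots,2^\ell-1\}$ of length at least two has a left half $I^-$ and a right half $I^+$. Put $m_I=\max I^-$, and keep the $n+1$ intervals with $m_I\le n$. For $0\le k\le n+1$, define a block row $U_k$ and a block column $V_k$, indexed by these intervals, by
$$
(U_k)_I=M_{m_I+1:k-1}\mathbf 1\{k\in I^+\},\qquad (V_k)_I=M_{k+1:m_I}\mathbf 1\{k\in I^-\}.
$$
Each has at most $\ell$ nonzero blocks. If $j<k$, exactly one interval satisfies $j\in I^-$ and $k\in I^+$. If $j\ge k$, none does. Therefore
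$$
U_kV_j=M_{j+1:k-1}\mathbf 1\{j<k\},\qquad \|U_k\|\vee\|V_k\|\le u. \tag{1}
$$

**Proposition 1.** *The matrix $S=\sum_{k=1}^nV_kX_kU_k$ is nilpotent, and for $0\le j,k\le n+1$,*
$$
U_k(\mathrm I-S)^{-1}V_j=\Gamma_{j+1:k-1}\mathbf 1\{j<k\}. \tag{2}
$$

*Proof.* By (1), only increasing sequences of indices contribute to $S^r$. Hence $S^{n+1}=0$ and, for $r\ge1$,
$$
U_kS^rV_j=\sum_{j<i_1<\dots<i_r<k}M_{i_r+1:k-1}X_{i_r}M_{i_{r-1}+1:i_r-1}\cdots X_{i_1}M_{j+1:i_1-1}.
$$
This is the part of degree $r$ in the expansion of $\Gamma_{j+1:k-1}$. Sum over $r$. ∎

The identity remains valid when the entries of $X_k$ are bounded operators.

For LSA, put $\tilde{\mathbf A}=\mathbf A-\bar{\mathbf A}$ and $\varepsilon=\mathbf A\theta^\star-\mathbf b$. Take $M_k=\mathrm I-\alpha\bar{\mathbf A}$ and $X_k=-\alpha\tilde{\mathbf A}(Z_k)$. Then (2) gives
$$
\theta_{k-1}-\theta^\star=U_k(\mathrm I-S)^{-1}\{V_0(\theta_0-\theta^\star)+w\},\qquad w=-\alpha\sum_{j=1}^nV_j\varepsilon(Z_j). \tag{3}
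$$
The terms $J_n^{(r)}$ in the expansion of Aguech et al. (2000) are exactly $U_{n+1}S^rw$. Durmus et al. (2022) use the first two of them. Formula (3) sums the whole series.

**The free model.** For a random matrix $X$, define the seminorms
$$
\sigma(X)=\big(\|\mathbb EX^\top X\|\vee\|\mathbb EXX^\top\|\big)^{1/2},\qquad v(X)=\sup_{\|B\|_{\rm F}\le1}\operatorname{Var}^{1/2}(\operatorname{Tr}BX).
$$
The second is small when the noise is spread over many directions. If the entries are independent, $v(X)$ is the largest standard deviation of an entry.

Let $(s_{k,i})$ be a free semicircular family with trace $\tau$; Appendix A recalls its construction. A centered matrix with finite second moments can be written as $X_k=\sum_i\zeta_{k,i}A_{k,i}$, with deterministic $A_{k,i}$ and centered orthonormal scalars $\zeta_{k,i}$. Its free model is $x_k=\sum_iA_{k,i}\otimes s_{k,i}$. We set
$$
\Gamma^{\rm fr}_{j:k}=(M_k+x_k)\cdots(M_j+x_j),\qquad S^{\rm fr}=\sum_kV_kx_kU_k .
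$$
These operators are deterministic, and their singular values depend only on the means and covariances of the factors. For such operators, $\sigma(\cdot)$ is defined with $\tau$, applied entrywise, in place of $\mathbb E$.

**Assumptions.** Call a random matrix *$R$-decomposable* if it is the sum of a deterministic matrix, a centered Gaussian matrix, and finitely many centered matrices of norm at most $R$, all independent. Any matrix with $\|X-\mathbb EX\|\le R$ qualifies. For mini-batches, or for matrices with independent entries, $R$ can be much smaller than the norm.

For LSA we write $\sigma_{\mathbf A}=\sigma(\tilde{\mathbf A}(Z))$ and $v_{\mathbf A}=v(\tilde{\mathbf A}(Z))$, with $Z\sim\pi$. Each result specifies which of the following conditions it uses.

**A1.** $\mathrm C_{\mathbf A}=\sup_z\|\mathbf A(z)\|\vee\sup_z\|\tilde{\mathbf A}(z)\|<\infty$.

**A2.** The matrix $-\bar{\mathbf A}$ is Hurwitz, and $\|\varepsilon\|_\infty=\sup_z\|\varepsilon(z)\|<\infty$.

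**A3** (weak stability). There are $K_\star\ge1$ and $\lambda\in(0,1]$ such that, for each $m\ge1$ and each unit vector $y$,
$$
\mathbb P_\pi\big(\|\Gamma^{(\alpha)}_{1:m}y\|\le K_\star e^{-\lambda m}\big)\ge\tfrac34,\qquad
\mathbb P_\pi\big(\|y^\top\Gamma^{(\alpha)}_{1:m}\|\le K_\star e^{-\lambda m}\big)\ge\tfrac34 .
$$

By Markov's inequality, A3 follows from mean-square stability in the form $\sigma(\Gamma^{(\alpha)}_{1:m})\le K_\star e^{-\lambda m}/2$. In the i.i.d. case this is a property of two deterministic linear recursions.

Under A2, let $Q\succ0$ solve $\bar{\mathbf A}^\top Q+Q\bar{\mathbf A}=\mathrm I$. Let $\kappa_Q$ be its condition number and $a=1/(2\|Q\|)$, so that $a\le\|\bar{\mathbf A}\|$. Proposition 1 of Durmus et al. (2022) provides $\alpha_\infty>0$, depending only on $\bar{\mathbf A}$, such that
$$
\|\mathrm I-\alpha\bar{\mathbf A}\|_Q^2\le1-a\alpha\qquad\text{for }\alpha\le\alpha_\infty. \tag{4}
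$$

## 3. Sharp High-probability Bounds in the Independent Noise Setting

Fix $\sigma\ge0$ and $\omega\in(0,1]$. We consider two classes of factors.

**IND1.** The matrices $X_k$ are independent, centered and $\omega^3$-decomposable, with $\sum_k\sigma(X_k)^2\le\sigma^2$ and $\sum_kv(X_k)^2\le\omega^4$.

**IND2.** $X_k=\phi_k\psi_k^\top-\mathbb E\phi_k\psi_k^\top$, where the pairs $(\phi_k,\psi_k)$ are independent centered Gaussian vectors in $\mathbb R^{2d}$. The covariance matrices of $\phi_k$ and of $\psi_k$ have trace at most $\sigma$ and norm at most $(\sigma/n)\wedge\omega^4$.

The second class covers least squares and temporal difference learning with Gaussian features at step sizes of order $1/d$, where a single factor is far from its mean. Here we write $\phi_k=\sum_i\zeta_{k,i}f_{k,i}$ and $\psi_k=\sum_i\zeta_{k,i}g_{k,i}$ with independent standard Gaussians $\zeta_{k,i}$. The free model is then defined by
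$$
x_k=\sum_{i,j}f_{k,i}g_{k,j}^\top\otimes(s_{k,i}s_{k,j}-\delta_{ij}).
$$

Let $\operatorname{sv}(T)$ denote the set of singular values of $T$, and let $\mathrm d_{\rm H}$ denote the Hausdorff distance. Given $K\ge1$ and $\delta\in(0,1)$, define
$$
\Theta=K(1+\sigma),\qquad \Delta=C_1\,\Theta^{28}\log^{11}\!\Big(\frac{e\,nd}{\omega\delta}\Big)\,\omega, \tag{5}
$$
where $C_1$ is a sufficiently large universal constant.

**Theorem 1.** *Assume IND1 or IND2. Let $K\ge1$ satisfy $\sigma(\Gamma^{\rm fr}_{j:k})\le K$ for all $j\le k$; this holds in particular if $\sigma(\Gamma_{j:k})\le K$ for all $j\le k$. Then*
$$
\sigma(\Gamma^{\rm fr}_{j:k})\le\|\Gamma^{\rm fr}_{j:k}\|\le25\,\Theta^5. \tag{6}
$$
*Suppose also that $\Delta\le1$, and let $B,B'$ be deterministic $d\times d$ matrices of norm at most one. Then, with probability at least $1-\delta$,*
$$
\max_{1\le j\le k\le n}\mathrm d_{\rm H}\big(\operatorname{sv}(B\Gamma_{j:k}B'),\operatorname{sv}(B\Gamma^{\rm fr}_{j:k}B')\big)\le\Delta. \tag{7}
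$$

Taking $B=B'=\mathrm I$ gives the two-sided estimate $\big|\|\Gamma_{j:k}\|-\|\Gamma^{\rm fr}_{j:k}\|\big|\le\Delta$. After optimizing in $q$, the inequality of Huang et al. (2022) gives at best $\exp(R\sqrt{2n\log d})$. In comparison, (6) does not involve $d$, uses matrix variances instead of uniform bounds, and is polynomial in $\sigma$ for a given $K$.

Some growth in $\sigma$ is necessary. Suppose that $M_k=0$, $\mathbb EX_kX_k^\top=\mathbb EX_k^\top X_k=\mathrm I$ and $\mathbb EX_k^2=0$ under IND1. Then $K=1$ and the $x_k$ are free circular elements. Hence $\|\Gamma_{1:n}^{\rm fr}\|^2=(n+1)^{n+1}/n^n$, the edge of the Fuss-Catalan law.

**Exponential stability of LSA.** We measure the noise over one relaxation time $1/\lambda$ by two numbers. The first, $\bar\sigma$, is its strength and need not be small. Only the second, $\mu$, must be small.

| Observations | $\bar\sigma$ | $\mu$ |
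|---|---|---|
| (i) i.i.d., with $\mathbf A(Z_1)$ being $r_{\mathbf A}$-decomposable | $\alpha\sigma_{\mathbf A}/\sqrt\lambda$ | $\alpha v_{\mathbf A}/\sqrt\lambda+\alpha r_{\mathbf A}$ |
| (ii) i.i.d., with $\mathbf A(Z_1)=\phi\psi^\top$ for a centered Gaussian pair whose two covariances have norm $\le\nu$ and trace $\le\nu d_{\rm eff}$ | $\alpha\nu(d_{\rm eff}+1/\lambda)$ | $\alpha\nu$ |

For $\eta,\delta\in(0,1)$, set
$$
\Xi=2K_\star(1+\bar\sigma+\alpha\|\bar{\mathbf A}\|)/\eta,\qquad L=\log(e\,nd/\delta).
$$

**Theorem 2.** *There are universal constants $c_1,c_2$ with the following property. Assume A3 and either (i) or (ii). If*
$$
\mu\le(\Xi L)^{-c_1}, \tag{8}
$$
*then with probability at least $1-\delta$,*
$$
\|\Gamma^{(\alpha)}_{j:k}\|\le\Xi^{c_2}e^{-(1-\eta)\lambda(k-j+1)}\qquad\text{for all }1\le j\le k\le n. \tag{9}
$$

Conversely, (9) with $\delta\le1/4$ implies weak stability up to time $n$. Under (8), the two notions therefore agree up to the prefactor and the fraction $\eta$ of the rate. Mean-square stability alone bounds the operator norm only with an additional factor $\sqrt{d/\delta}$.

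*Remark 1 (the role of $\log d$).* Let $\bar{\mathbf A}=\mathrm I/2$, and compare two noises. For both, $\sigma(\Gamma^{(\alpha)}_{1:m})^2=(1-\alpha+5\alpha^2/4)^m$, so the mean-square threshold is $4/5$.

- Let $\tilde{\mathbf A}$ be diagonal with independent standard Gaussian entries, and take $m=\lfloor\log_8d\rfloor$. With probability at least $1-1/e$, some diagonal entry stays below $-1$ for $m$ steps. Then $\|\Gamma^{(\alpha)}_{1:m}\|\ge(1+\alpha/2)^m$. A dimension-free bound thus requires $\alpha\lesssim1/\log d$, and (8) cannot be dropped.
- Let $\tilde{\mathbf A}$ have $b$ independent $\mathcal N(0,1/b)$ entries in each row and column. Then (9) holds with a dimension-free prefactor for every fixed $\alpha<4/5$, once $b$ exceeds a constant times a fixed power of $L$.

*Remark 2 (least squares).* Let $\phi=\psi\sim\mathcal N(0,\mathrm I)$ and $\alpha=s/d$, with $s\in(0,2)$ fixed. For large $d$, A3 holds with $K_\star=2$ and $\lambda\asymp1/d$. Hence $\bar\sigma\asymp1$ and $\mu\asymp1/d$. So (9) holds throughout the mean-square range, as long as $\log(n/\delta)$ is below a small power of $d$. The bound of Durmus et al. (2022), applied to truncated features, needs $\alpha\lesssim1/(d^2\log d)$.

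**Outline of the proof of Theorem 1.** The norm of $S$ is not small, so the Neumann series cannot be bounded term by term. In the free model, however, $\mathrm I-S^{\rm fr}$ factors exactly into an annihilation part, a neutral part and a creation part. Each can be inverted using second moments.

**Proposition 2.** *Assume IND1 or IND2, and let $K$ be as in Theorem 1. Then (6) holds, and $\|(\mathrm I-S^{\rm fr})^{-1}\|\le C\ell^3\Theta^{10}$. The conditions involving $\omega$ are not needed.*

The proof is in Appendix B.1. The next result passes from sums to compressed resolvents. For an $R$-decomposable matrix $D$, write $\sigma_D=\sigma(D-\mathbb ED)$ and
$$
\epsilon_t(D)=(v(D)\sigma_D)^{1/2}t^{3/4}+R^{1/3}\sigma_D^{2/3}t^{2/3}+Rt .
$$

**Proposition 3.** *Let $D$ be an $R$-decomposable $m\times m$ matrix with $\|(D^{\rm fr})^{-1}\|\le N$. Let $U\in\mathbb R^{d\times m}$ and $V\in\mathbb R^{m\times d}$ have norm at most $u$, where $u,N\ge1$ and $d\le m$. Suppose that $\epsilon>0$ satisfies $\epsilon\ge C_2\epsilon_t(D)$ and $40u^2N^2\epsilon\le1$. Then the following holds with probability at least $1-8m\epsilon^{-2}e^{-t}$. For every $E$ with $\|E\|\le\epsilon$, the matrix $D+E$ is invertible and*
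$$
\mathrm d_{\rm H}\big(\operatorname{sv}(U(D+E)^{-1}V),\operatorname{sv}(U(D^{\rm fr})^{-1}V)\big)\le40u^2N^2\epsilon .
$$

The proof is in Appendix B.2. By (1), the parameters of $S$ exceed those in IND1 by at most the factor $K^2\ell$. This is why the degree $n$ costs only logarithms. Theorems 1 and 2 are proved in Appendices B.3 and B.4.

## 4. Sharp High-probability Bounds in the Markovian Noise Setting

Let $(Z_k)$ be a Markov chain with kernel $\mathrm P$. We write $\mathbb P_\xi$ for its law when $Z_0\sim\xi$.

**UGE1.** The law $\pi$ is invariant, and there is an integer $t_{\rm mix}\ge1$ such that $\sup_{z,z'}\mathrm d_{\rm TV}(\mathrm P^k(z,\cdot),\mathrm P^k(z',\cdot))\le4^{-\lfloor k/t_{\rm mix}\rfloor}$ for all $k$.

Dependence changes both the effective drift and the effective covariance, so we build the free model from blocks. Fix an integer $q\ge2$, and put $\omega=1/q$, $g=qt_{\rm mix}$ and $h=q^3t_{\rm mix}$. With $M=\mathrm I-\alpha\bar{\mathbf A}$, define under $\mathbb P_\pi$
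$$
\hat Y=\mathbb E_\pi\Gamma^{(\alpha)}_{1:h}+\hat X,\qquad \hat X=-\alpha\sum_{k=1}^{h-g}M^{h-k}\tilde{\mathbf A}(Z_k)M^{k-1}.
$$
For $\beta\in[1,2]$, let $\hat\Gamma^{\rm fr}_{1:m}$ be the free model of a product of $m$ independent copies of $\beta\hat Y$. The scalar $\beta$ will be used to compensate for exponential decay.

**Theorem 3.** *Assume A1 and UGE1. Let $n=mh$ and $\sigma=\alpha\sigma_{\mathbf A}\sqrt{nt_{\rm mix}}$, and suppose that*
$$
\alpha t_{\rm mix}\mathrm C_{\mathbf A}\le\omega^6,\qquad \alpha v_{\mathbf A}\sqrt{nt_{\rm mix}}\le\omega^2 .
$$
*Let $K\ge1$ bound $\sigma(\hat\Gamma^{\rm fr}_{1:i})$ for $i\le m$, and define $\Theta,\Delta$ by (5). Then $\|\hat\Gamma^{\rm fr}_{1:m}\|\le C\Theta^5$. If $\Delta\le1$ and $B,B'$ are as in Theorem 1, then with $\mathbb P_\pi$-probability at least $1-\delta$,*
$$
\mathrm d_{\rm H}\big(\operatorname{sv}(\beta^mB\Gamma^{(\alpha)}_{1:n}B'),\operatorname{sv}(B\hat\Gamma^{\rm fr}_{1:m}B')\big)\le\Delta .
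$$

The block model does not appear in the resulting stability statement.

**Theorem 4.** *Assume A1, A3 and UGE1, and set*
$$
\bar\sigma=\alpha\sigma_{\mathbf A}\sqrt{t_{\rm mix}/\lambda},\qquad \mu=\alpha v_{\mathbf A}\sqrt{t_{\rm mix}/\lambda}+\alpha t_{\rm mix}\mathrm C_{\mathbf A}.
$$
*If (8) holds, then for every initial law $\xi$, (9) holds with $\mathbb P_\xi$-probability at least $1-\delta$.*

Assumption A3 can be replaced by an explicit condition on the step size.

**Corollary 1.** *There are universal constants $c_0,c_3>0$ with the following property. Assume A1, A2 and UGE1. Let $\alpha\le\alpha_\infty$ satisfy*
$$
\alpha t_{\rm mix}\le\frac{c_0\,a}{\kappa_Q\sigma_{\mathbf A}^2}\ \wedge\ (2\kappa_QL)^{-c_3}\Big(\frac a{v_{\mathbf A}^2}\wedge\frac1{\mathrm C_{\mathbf A}}\Big). \tag{10}
$$
*Then for every $\xi$, with $\mathbb P_\xi$-probability at least $1-\delta$,*
$$
\|\Gamma^{(\alpha)}_{j:k}\|\le(2\kappa_Q)^{C}e^{-a\alpha(k-j+1)/16}\qquad\text{for all }1\le j\le k\le n .
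$$

The first term in (10) involves neither $\log d$ nor $\delta$. It is the smallest term when $\sigma_{\mathbf A}^2$ exceeds both $v_{\mathbf A}^2$ and $a\mathrm C_{\mathbf A}$ by a power of $2\kappa_QL$.

For example, rank-one observations with well-spread features have $\mathrm C_{\mathbf A}\asymp\sigma_{\mathbf A}^2\asymp d$ and $v_{\mathbf A}\lesssim1$. If $\kappa_Q\asymp1$ and $a$ is polylogarithmically small, (10) reads $\alpha t_{\rm mix}\lesssim a/d$. Proposition 7 of Durmus et al. (2022) requires $\alpha t_{\rm mix}\lesssim a^2/(d^3\log d)$ in this case. Mou et al. (2021) also reach a linear dependence on $d$, but for iterates from a fixed initial point and with a step size that decreases with the moment order.

**Bounds for the PR average.** Since (3) is a pathwise identity, it gives a bound that holds for all initial points at once, including points chosen from the data.

**Theorem 5.** *In the setting of Corollary 1, let $n\ge2/(a\alpha)$ be even. With $\mathbb P_\xi$-probability at least $1-2\delta$, for all $\theta_0\in\mathbb R^d$,*
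$$
\Big\|\bar{\mathbf A}(\bar\theta_n-\theta^\star)+\frac2n\sum_{k=n/2+1}^n\varepsilon(Z_k)\Big\|\le(2\kappa_QL)^C\Big(\frac1{\alpha n}+\sigma_{\mathbf A}\sqrt{a\alpha t_{\rm mix}}+a\alpha t_{\rm mix}\mathrm C_{\mathbf A}\Big)\mathcal E,
$$
*where $\mathcal E=\sqrt{\alpha t_{\rm mix}/a}\,\|\varepsilon\|_\infty+e^{-a\alpha n/32}\|\theta_0-\theta^\star\|$.*

The sum on the left is the statistic that determines the central limit theorem. For $\alpha\asymp n^{-2/3}$ the remainder has order $n^{-2/3}$ up to logarithms, as in Durmus et al. (2022). Here the bound holds on the range (10), and its term of order $\alpha$ involves $\sigma_{\mathbf A}$ instead of $\mathrm C_{\mathbf A}$.

*Remark 3 (limitations).* The exponents in (5) and (8) are large and have not been optimized. The results identify thresholds in high dimension but do not give practical numerical constants. In the Markovian case we also need $\alpha t_{\rm mix}\mathrm C_{\mathbf A}$ to be polylogarithmically small, so (10) gives no improvement when $\mathrm C_{\mathbf A}/a$ is bounded. We do not prove a Markovian analogue of IND2.

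## Appendix A. Notations and Constants

The letter $C$ denotes a universal constant that may change from line to line. Numbered constants are universal and fixed. The norm $\|\cdot\|_Q$ is the operator norm induced by $\|y\|_Q^2=y^\top Qy$.

For an operator $T$, put
$$
\check T=\begin{pmatrix}0&T\\T^*&0\end{pmatrix},\qquad \operatorname{sv}(T)=\operatorname{sp}(\check T)\cap[0,\infty).
$$
Thus $\max\operatorname{sv}(T)=\|T\|$. The free model of a matrix $D$ with nonzero mean is $D^{\rm fr}=\mathbb ED+(D-\mathbb ED)^{\rm fr}$. This construction commutes with affine maps and sends transposes to adjoints.

We realize the semicircular family on the full Fock space. Its orthonormal basis consists of all finite words in the letters $(k,i)$, including the empty word $\Omega$. The operator $l_{k,i}$ prepends the letter $(k,i)$, so that $l_{k,i}^*l_{k',i'}=\delta_{kk'}\delta_{ii'}$. We set
$$
s_{k,i}=l_{k,i}+l_{k,i}^*,\qquad \tau(x)=\langle\Omega,x\Omega\rangle,\qquad \Pi_k=\sum_il_{k,i}l_{k,i}^* .
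$$
The $\Pi_k$ are mutually orthogonal projections. A matrix $W$ is identified with $W\otimes1$ and commutes with every $\Pi_k$.

We often use that a positive linear map $\Psi$ satisfies $\|\Psi(W)\|\le\|W\|\|\Psi(\mathrm I)\|$ for $W\succeq0$.

## Appendix B. Independent case bounds

### B.1. Proof of Proposition 2

**Step 1: splitting the factors.** Write $x_k=x_k^++x_k^\circ+x_k^-$ as follows, with the index $k$ omitted. Under IND1,
$$
x^+=\sum_iA_i\otimes l_i,\qquad x^\circ=0,\qquad x^-=\sum_iA_i\otimes l_i^* .
$$
Under IND2,
$$
x^+=\sum_{i,j}f_ig_j^\top\otimes l_il_j,\qquad x^\circ=\sum_{i,j}f_ig_j^\top\otimes l_il_j^*,\qquad x^-=\sum_{i,j}f_ig_j^\top\otimes l_i^*l_j^* .
$$
In both cases,
$$
x_k^+=\Pi_kx_k^+,\qquad x_k^\circ=\Pi_kx_k^\circ\Pi_k,\qquad x_k^-=x_k^-\Pi_k. \tag{11}
$$
Moreover, for every matrix $W$,
$$
(x_j^+)^*Wx_k^+=\delta_{jk}\Phi_k(W),\qquad x_j^-W(x_k^-)^*=\delta_{jk}\Phi_k'(W), \tag{12}
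$$
where $\Phi_k,\Phi_k'$ are the following positive maps on matrices.

- Under IND1, $\Phi_k(W)=\mathbb EX_k^\top WX_k$ and $\Phi'_k(W)=\mathbb EX_kWX_k^\top$.
- Under IND2, $\Phi_k(W)=\operatorname{Tr}(W\Sigma_{\phi_k})\Sigma_{\psi_k}$ and $\Phi'_k(W)=\operatorname{Tr}(W\Sigma_{\psi_k})\Sigma_{\phi_k}$, where $\Sigma$ denotes a covariance matrix.

Under IND2, $x^\circ=(\sum_if_i\otimes l_i)(\sum_jg_j\otimes l_j)^*$ has norm at most $(\operatorname{Tr}\Sigma_\phi\operatorname{Tr}\Sigma_\psi)^{1/2}$. In both cases, therefore,
$$
\sum_k\|x_k^+\|^2\le\sigma^2,\qquad \sum_k\|x_k^-\|^2\le\sigma^2,\qquad \|x_k^\circ\|\le\sigma. \tag{13}
$$
Taking adjoints and reversing time exchanges the roles of $x^+$ and $x^-$. We refer to this as *symmetry*.

**Step 2: second moments.** Put $\mathcal T_k^z(W)=M_k^\top WM_k+z\Phi_k(W)$ and $\mathcal T^z_{j:k}=\mathcal T_j^z\circ\dots\circ\mathcal T_k^z$. When $\Gamma^{\rm fr}_{j:k}$ acts on $y\otimes\Omega$, only the terms built from $M_i$ and $x_i^+$ survive, by (11). These terms are mutually orthogonal, so (12) gives
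$$
\tau\big((\Gamma^{\rm fr}_{j:k})^*\Gamma^{\rm fr}_{j:k}\big)=\mathcal T^1_{j:k}(\mathrm I). \tag{14}
$$
Hence $\|\mathcal T^1_{j:k}(\mathrm I)\|\le K^2$. In particular $\|M_{j:k}\|\le K$, as required for (1).

Under IND1, the right side of (14) equals $\mathbb E\Gamma_{j:k}^\top\Gamma_{j:k}$. Under IND2, Isserlis' formula gives, for $W\succeq0$,
$$
\mathbb EX_k^\top WX_k=\Phi_k(W)+(\mathbb E\phi_k\psi_k^\top)^\top W(\mathbb E\phi_k\psi_k^\top)\succeq\Phi_k(W).
$$
Together with symmetry, this proves that $\sigma(\Gamma^{\rm fr}_{j:k})\le\sigma(\Gamma_{j:k})$, as claimed in Theorem 1.

Now fix $z=1+(1+K^2\sigma^2)^{-1}$. We have
$$
\mathcal T^z_{j:k}=\mathcal T^1_{j:k}+(z-1)\sum_{i=j}^k\mathcal T^1_{j:i-1}\circ\Phi_i\circ\mathcal T^z_{i+1:k}.
$$
Since $\|\Phi_i(\mathrm I)\|=\|x_i^+\|^2$, the discrete Gronwall lemma yields
$$
\|\mathcal T^z_{j:k}(\mathrm I)\|\le K^2e^{(z-1)K^2\sigma^2}\le eK^2. \tag{15}
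$$
Also $\sum_{r\ge0}z^{-r}=2+K^2\sigma^2\le2\Theta^2$. By Cauchy-Schwarz, any finite family of operators $T_r$ satisfies
$$
\Big\|\sum_{r\ge0}T_r\Big\|^2\le2\Theta^2\Big\|\sum_{r\ge0}z^rT_r^*T_r\Big\|. \tag{16}
$$

**Step 3: the resolvent.** Let $S^\bullet=\sum_kV_kx_k^\bullet U_k$ for $\bullet\in\{+,\circ,-\}$. We have $\Pi_kU_kV_j\Pi_j=0$ for all $j,k$, because $U_kV_k=0$ and $\Pi_k\Pi_j=0$ for $j\ne k$. By (11),
$$
S^-S^+=S^-S^\circ=S^\circ S^+=(S^\circ)^2=0 .
$$
Consequently,
$$
\mathrm I-S^{\rm fr}=(\mathrm I-S^-)(\mathrm I-S^\circ)(\mathrm I-S^+). \tag{17}
$$
The middle factor has inverse $\mathrm I+S^\circ$. Since $S^\circ$ is block diagonal with respect to the $\Pi_k$, this inverse has norm at most $1+u^2\sigma\le\ell\Theta^2$.

The operator $S^+$ is nilpotent. Expand its powers as in Proposition 1 and apply (12) repeatedly. Only identical sequences of indices pair, which gives
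$$
\sum_{r\ge0}z^r((S^+)^r)^*(S^+)^r=\mathrm I+z\sum_kU_k^\top\Phi_k(V_k^\top V_k)U_k+z^2\sum_{j<k}U_j^\top\big(\Phi_j\circ\mathcal T^z_{j+1:k-1}\circ\Phi_k\big)(V_k^\top V_k)\,U_j .
$$
By (13) and (15), the norm of this matrix is at most $1+2u^4\sigma^2+2eK^2u^4\sigma^4\le C\ell^2\Theta^6$. Then (16) gives $\|(\mathrm I-S^+)^{-1}\|\le C\ell\Theta^4$. The same bound holds for $S^-$ by symmetry. The resolvent bound now follows from (17).

**Step 4: the product.** The lower bound in (6) is immediate. For the upper bound it suffices to treat $\Gamma^{\rm fr}_{1:n}$. We avoid (2) here, since it would introduce a factor $\ell$. Define
$$
\mathcal C_i=(M_n+x_n^+)\cdots(M_{i+1}+x_{i+1}^+),\qquad \mathcal A_i=(M_{i-1}+x_{i-1}^-)\cdots(M_1+x_1^-),
$$
and put $\mathcal C=\sum_{i=1}^n\mathcal C_i\Pi_i$ and $\mathcal A=\sum_{i=1}^n\Pi_i\mathcal A_i$.

Expand the product according to the first index at which $x^+$ or $x^\circ$ is chosen. By (11), any later choice of $x^\circ$ or $x^-$ gives zero. Thus
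$$
\Gamma^{\rm fr}_{1:n}=\mathcal A_{n+1}+\sum_i\mathcal C_i(x_i^++x_i^\circ)\mathcal A_i=\mathcal A_{n+1}+\mathcal C\sum_ix_i^+\mathcal A_i+\mathcal C\Big(\sum_ix_i^\circ\Big)\mathcal A .
$$
Moreover, $\mathcal A_i=M_{1:i-1}+(\sum_{j<i}M_{j+1:i-1}x_j^-)\mathcal A$. By (12) and (13), it follows that $\|\mathcal A_i\|\le K(1+\sigma\|\mathcal A\|)$ and $\|\sum_ix_i^+\mathcal A_i\|\le\sigma\max_i\|\mathcal A_i\|$. Hence
$$
\|\Gamma^{\rm fr}_{1:n}\|\le K(1+\sigma\|\mathcal C\|)(1+\sigma\|\mathcal A\|)+\sigma\|\mathcal C\|\|\mathcal A\|. \tag{18}
$$

Let $\mathcal C_i^{(r)}$ be the part of $\mathcal C_i$ with exactly $r$ factors $x^+$, and let $T_r=\sum_i\mathcal C_i^{(r)}\Pi_i$. By (12), $(\mathcal C_i^{(r)})^*\mathcal C_j^{(r)}$ is a matrix, so it commutes with the projections. Therefore
$$
\sum_rz^rT_r^*T_r=\sum_i\mathcal T^z_{i+1:n}(\mathrm I)\,\Pi_i ,
$$
which has norm at most $eK^2$ by (15). Now (16) gives $\|\mathcal C\|\le3K\Theta$, and symmetry gives $\|\mathcal A\|\le3K\Theta$. The right side of (18) is then at most $16\Theta^5+9\Theta^4$. ∎

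### B.2. Proof of Proposition 3

For an operator $G$ with $\|G^{-1}\|\le2N$ and for $s\ge0$, set
$$
T=UG^{-1}V,\qquad J=\begin{pmatrix}0&U\\V^\top&0\end{pmatrix},\qquad H_s(G)=\begin{pmatrix}s\mathrm I&J\\J^\top&\check G\end{pmatrix}.
$$
The Schur complement of $\check G$ is $s\mathrm I-J\check G^{-1}J^\top=s\mathrm I-\check T$. Define
$$
\gamma_G(s)=\operatorname{dist}(0,\operatorname{sp}H_s(G)),\qquad \rho_G(s)=\operatorname{dist}(s,\operatorname{sv}T).
$$
Then $\gamma_G(s)=0$ if and only if $\rho_G(s)=0$. Otherwise, block inversion gives $1/\gamma_G(s)\le2N+(1+4u^2N^2)/\rho_G(s)$. In both cases,
$$
\gamma_G(s)\le1/(4N)\quad\Longrightarrow\quad\rho_G(s)\le10u^2N^2\gamma_G(s). \tag{19}
$$

Apply Theorem 6 to $\check D$, and to $H_s(D)$ for each $s\in\epsilon\mathbb Z\cap[0,2u^2N]$. There are at most $\epsilon^{-2}$ such matrices, each of dimension at most $4m$. Their parameters are at most twice those of $D$. If $C_2$ is large, then with the stated probability each of their spectra is within Hausdorff distance $\epsilon$ of the spectrum of its free model.

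Work on this event, and let $\|E\|\le\epsilon$. The smallest singular value of $D+E$ is at least $1/N-2\epsilon\ge1/(2N)$. So (19) applies to both $G=D+E$ and $G=D^{\rm fr}$, and both sets of singular values lie in $[0,2u^2N]$.

The function $\gamma_G(s)$ is $1$-Lipschitz in $s$ and in $G$. On this interval, therefore,
$$
|\gamma_{D+E}(s)-\gamma_{D^{\rm fr}}(s)|\le4\epsilon\le1/(4N).
$$
If $s$ belongs to one of the two sets, the corresponding $\gamma$ vanishes and the other is at most $4\epsilon$. By (19), $s$ is within $40u^2N^2\epsilon$ of the other set. ∎

### B.3. Proof of Theorem 1

It remains to prove (7).

Under IND1, take $D=\mathrm I-S$. This matrix is $u^2\omega^3$-decomposable. Independence and (1) give $\sigma_D\le u^2\sigma$ and
$$
v(D)^2=\sup_{\|W\|_{\rm F}\le1}\sum_k\operatorname{Var}(\operatorname{Tr}U_kWV_kX_k)\le u^4\omega^4 .
$$

Under IND2, let $F$ and $G$ be the matrices with columns $V_k\phi_k$ and $U_k^\top\psi_k$, respectively. Take the Gaussian matrix
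$$
D=\begin{pmatrix}\mathrm I+\mathbb EFG^\top&F\\G^\top&\mathrm I_n\end{pmatrix}.
$$
The Schur complement of $\mathrm I_n$ is $\mathrm I-S$, so $(\mathrm I-S)^{-1}$ is the upper left block of $D^{-1}$. The same holds for the free models. Since different columns are independent,
$$
\sigma(F)\vee\sigma(G)\le u\sqrt\sigma,\qquad v(F)\vee v(G)\le u\omega^2 .
$$
Splitting into creation and annihilation parts gives $\|F^{\rm fr}\|\vee\|G^{\rm fr}\|\le2u\sqrt\sigma$. Block inversion then yields
$$
\|(D^{\rm fr})^{-1}\|\le1+(1+2u\sqrt\sigma)^2\|(\mathrm I-S^{\rm fr})^{-1}\| .
$$

In both cases $D$ has dimension at most $3nd$. By Proposition 2, we may take in Proposition 3
$$
t=C\log\frac{e\,nd}{\omega\delta},\qquad N=C\ell^4\Theta^{12},\qquad \epsilon=C\ell\Theta^2\omega t. \tag{20}
$$
These choices give $40u^2N^2\epsilon\le C\ell^{10}\Theta^{28}t\omega\le\Delta\le1$. Apply Proposition 3 with $E=0$, $U=BU_{k+1}$ and $V=V_{j-1}B'$, padded with zeros under IND2. Identity (2) and a union bound over $(j,k)$ give (7). ∎

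### B.4. Proof of Theorem 2

Set $T=C'\Xi^2$, $n_0=\lceil T/\lambda\rceil$, $q=\lceil(\Xi L)^{c'}\rceil$ and $\omega=1/q$. The universal constants $C'$, $c'$ and $c_1$ are chosen large, in this order. Note that $\Xi\ge2$ and $L\ge1$.

For $c_1$ large, (8) implies $6T\mu\le\omega^6$. Then any $m\le n_0\wedge n$ consecutive factors
$$
Y_k=e^\lambda(\mathrm I-\alpha\mathbf A(Z_k))
$$
satisfy IND1 or IND2 with $\sigma=6T\bar\sigma$. For $c'$ large, we have $\Delta\le1$ in Theorem 1 whenever $K\le11\Xi$ and the failure probability is $\delta/(2n^2)$.

**Step 1: second moments of the free model.** Let $K_m=\max_{0\le i\le m}\sigma(\Gamma^{\rm fr}_{1:i})$. The factors are identically distributed, so $K_m$ is an admissible value of $K$ for $m$ factors. We show by induction that
$$
K_m\le K_\star+1\qquad\text{for }m\le n_0\wedge n. \tag{21}
$$
This is clear for $m=0$. If it holds for $m-1$, then (14) gives the preliminary bound
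$$
K_m\le(K_\star+1)\,e\,(1+\alpha\|\bar{\mathbf A}\|+\bar\sigma)\le11\Xi .
$$
Fix a unit vector $y$, and apply Theorem 1 with $B=\mathrm I$ and $B'=yy^\top$. Its conclusion has probability at least $1/2$, and the first event in A3 has probability at least $3/4$. The two events intersect, so the deterministic number $\|\Gamma^{\rm fr}_{1:m}yy^\top\|$ is at most $K_\star+1$. Hence
$$
y^\top\tau\big((\Gamma^{\rm fr}_{1:m})^*\Gamma^{\rm fr}_{1:m}\big)y\le(K_\star+1)^2 .
$$
Exchanging $B$ and $B'$ treats the other second moment. This proves (21).

**Step 2: long products.** By (21), Theorem 1 and a union bound, the following holds with probability at least $1-\delta/2$. Every product of length $m\le n_0$ within $\{1,\dots,n\}$ satisfies
$$
\|\Gamma^{(\alpha)}_{j+1:j+m}\|\le Pe^{-\lambda m},\qquad P=C(T\Xi)^5 .
$$
Since $\eta T\ge2C'\Xi$, a large $C'$ ensures $P\le e^{\eta T}\le e^{\eta\lambda n_0}$. Cut a product of arbitrary length $m$ into $\lfloor m/n_0\rfloor$ full windows and one remainder. Its norm is at most
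$$
P^{1+\lfloor m/n_0\rfloor}e^{-\lambda m}\le Pe^{-(1-\eta)\lambda m}.
$$
Finally, $P\le\Xi^{c_2}$ for a universal $c_2$. ∎

## Appendix C. Markov case bounds

### C.1. Estimates for one block

**Lemma 1.** *Assume A1 and UGE1, and suppose that $r=h\alpha\mathrm C_{\mathbf A}\le\omega^3$. Put $\varsigma=\alpha\sigma_{\mathbf A}\sqrt{ht_{\rm mix}}$ and $\hat E=\Gamma^{(\alpha)}_{1:h}-\hat Y$. Under $\mathbb P_\pi$, the matrices $\hat X$ and $\hat E$ are centered, and*
$$
\|\hat X\|\vee\|\hat E\|\le C\omega^3,\qquad \sigma(\hat X)\le C\varsigma,\qquad v(\hat X)\le C\alpha v_{\mathbf A}\sqrt{ht_{\rm mix}},
$$
$$
\sigma(\hat E)\le C\omega\varsigma,\qquad \|\mathbb E_\pi\Gamma^{(\alpha)}_{1:h}-M^h\|\le C\varsigma^2 .
$$

*Proof.* Write $X_k=-\alpha\tilde{\mathbf A}(Z_k)$ and $\Gamma=\Gamma^{(\alpha)}$. Any product of at most $h$ factors of the form $M$ or $M+X_k$ has norm at most $e$. Define
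$$
T_j^-=\sum_{1\le i<j}M^{j-1-i}X_iM^{i-1},\qquad T_l^+=\sum_{l<k\le h}M^{h-k}X_kM^{k-1-l}.
$$
Lemma 2(a) gives $\sigma(T_j^\pm)\le C\varsigma$, as well as the bounds on $\sigma(\hat X)$ and $v(\hat X)$. Also $\|\hat X\|\le er$.

Expand $\Gamma_{1:h}=M^h+\hat X+W_1+W_2$. Here $W_1$ collects the last $g$ linear terms, and $W_2$ collects all terms of degree at least two. By Lemma 2(a), $\sigma(W_1)\le C\varsigma\sqrt{g/h}=C\omega\varsigma$, and clearly $\|W_1\|\le er$.

Grouping the terms of $W_2$ by their second smallest index, or by their second largest, gives
$$
W_2=\sum_j\Gamma_{j+1:h}X_jT_j^-=\sum_lT_l^+X_l\Gamma_{1:l-1}.
$$
For a unit vector $y$, the first expression bounds $\mathbb E^{1/2}\|W_2y\|^2$ by $Cr\varsigma$. The second does the same for $W_2^\top$. Thus $\sigma(W_2)\le Cr\varsigma$, and also $\|W_2\|\le Cr^2$. Since $\hat E=W_1+W_2-\mathbb EW_2$, the bounds on $\hat E$ follow.

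It remains to bound $\mathbb EW_2=\mathbb E\Gamma_{1:h}-M^h$. By Lemma 2(a), the terms of degree two contribute at most
$$
C\alpha^2\sigma_{\mathbf A}^2\sum_{i<k}2^{-\lfloor(k-i)/t_{\rm mix}\rfloor}\le C\varsigma^2 .
$$
The terms of higher degree sum to $\sum_{j\le l}T_l^+N_{l,j}T_j^-$, where $N_{j,j}=X_j$ and $N_{l,j}=X_l\Gamma_{j+1:l-1}X_j$ for $j<l$. The uniform norms of the $N_{l,j}$ sum to at most $r+er^2$. By Cauchy-Schwarz, these terms contribute at most $Cr\varsigma^2$. ∎

### C.2. Proof of Theorem 3

Let $\hat X_j$ and $\hat E_j$ be the shifts of $\hat X$ and $\hat E$ to the $j$-th block of length $h$. By Lemma 1, $m$ independent copies of $\beta\hat X$ satisfy the bounds of IND1 with $C\sigma$ and $C\omega$ in place of $\sigma$ and $\omega$. Proposition 2 therefore gives $\|\hat\Gamma^{\rm fr}_{1:m}\|\le C\Theta^5$.

Apply Proposition 1 to the $m$ block products multiplied by $\beta$, with deterministic parts $\beta\mathbb E_\pi\Gamma^{(\alpha)}_{1:h}$. This gives
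$$
\beta^m\Gamma^{(\alpha)}_{1:n}=U_{m+1}(D+E)^{-1}V_0,\qquad D=\mathrm I-\beta\sum_jV_j\hat X_jU_j,\qquad E=-\beta\sum_jV_j\hat E_jU_j .
$$
Choose $t,N,\epsilon$ as in (20), with larger constants.

The event in Proposition 3 depends only on $D$. If the $\hat X_j$ were independent, it would have probability at least $1-\delta/4$, as in Appendix B.3. The $\hat X_j$ depend on time intervals separated by at least $g$ steps. By Lemma 2(b), the true probability differs by at most $m4^{-q}$.

To bound $E$, split it into the sums over even and over odd $j$. Within each sum the blocks are separated by at least $h\ge g$ steps. Lemmas 1, 2(b) and 3 give
$$
\|E\|\le Cu^2(\omega\sigma\sqrt t+\omega^3t)\le\epsilon
$$
outside an event of probability at most $\delta/4+2m4^{-q}$.

Finally, $\Delta\le1$ implies $q\ge C_1\log(en/\delta)$, so $3m4^{-q}\le\delta/2$. The claim follows from Proposition 3. ∎

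### C.3. Proof of Theorem 4

Take $T,q,\omega$ as in Appendix B.4, and work first under $\mathbb P_\pi$. We have $\|\Gamma^{(\alpha)}_{1:m}y\|\ge(1-\alpha\mathrm C_{\mathbf A})^m$ for all $m$ and all unit $y$. So A3 forces $\lambda\le2\alpha\mathrm C_{\mathbf A}$. Hence $\lambda h\le2\omega^3$ and $\beta=e^{\lambda h}\le2$.

Repeat Appendix B.4 with blocks of length $h$ as factors, with windows of $\lceil T/(\lambda h)\rceil$ blocks, and with Theorem 3 in place of Theorem 1. A window contains at most $2T/\lambda$ steps, so the hypotheses of Theorem 3 follow from $6T\mu\le\omega^6$. In Step 1, the preliminary bound $K_m\le11\Xi$ follows from $\|\beta\hat Y\|\le4e$. We obtain (9), with prefactor $P$ and probability at least $1-\delta/2$, for all products whose length is a multiple of $h$.

A product of at most $h$ factors has norm at most $e$. Allowing arbitrary lengths therefore multiplies the prefactor by at most $2e$.

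For a general $\xi$, the law of $(Z_k)_{k\ge g}$ is within $4^{-q}\le\delta/2$ of the stationary law in total variation. The first $g$ factors cost a further factor $2e$. ∎

### C.4. Proof of Corollary 1

Take $\lambda=a\alpha/8$, $\eta=1/2$ and $K_\star=\sqrt{\kappa_Q}$. Condition (10) gives $\bar\sigma\le1$ and $\Xi\le C\sqrt{\kappa_Q}$. For $c_3$ large it also gives (8).

The proof of Theorem 4 used A3 only to obtain $\lambda\le2\alpha\mathrm C_{\mathbf A}$ and (21). The first holds because $a\le\mathrm C_{\mathbf A}$. We verify the second directly.

Put $s=a\alpha h\le1$, so that $\kappa_Q\varsigma^2\le c_0s$. By (4) and Lemma 1,
$$
\|\mathbb E_\pi\Gamma^{(\alpha)}_{1:h}\|_Q\le e^{-s/2}+C\sqrt{\kappa_Q}\,\varsigma^2\le1-s/3+Cc_0s .
$$
Also $\mathbb E\|\hat Xy\|_Q^2\le C\kappa_Q\varsigma^2\|y\|_Q^2$. For $c_0$ small, it follows that
$$
\mathbb E\|\beta\hat Yy\|_Q^2\le e^{s/4}(1-s/4)\|y\|_Q^2\le\|y\|_Q^2 .
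$$
The same argument applies to $\hat Y^\top$ with $Q^{-1}$, because $\|W^\top\|_{Q^{-1}}=\|W\|_Q$. Hence $K_m\le\sqrt{\kappa_Q}$ for every $m$. ∎

### C.5. Proof of Theorem 5

Write $\preccurlyeq$ for inequality up to a factor $(2\kappa_QL)^C$, and let $e_k=\theta_k-\theta^\star$. Set $\varkappa=(2\kappa_QL)^{c''}$ and $b=\lfloor1/(a\alpha\varkappa)\rfloor$. Here $c''$ is a large universal constant, and we take $c_3\ge c''$. By (10), $b\ge t_{\rm mix}$.

Partition each half of $\{1,\dots,n\}$ into intervals of length between $b$ and $2b$. On each interval, form $U_k,V_k,S,w$ as in (3), with time counted from the start of the interval. By (4), we may take $u^2\le C\kappa_QL$. Also set $W=\sum_k\tilde{\mathbf A}(Z_k)U_k$.

By Lemma 4, with probability at least $1-\delta$, every interval satisfies
$$
\|S\|\le C\kappa_QL^3\alpha\big(\sigma_{\mathbf A}\sqrt{bt_{\rm mix}}+\mathrm C_{\mathbf A}t_{\rm mix}\big)\le\tfrac12,
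$$
$$
\|W\|\preccurlyeq\sigma_{\mathbf A}\sqrt{bt_{\rm mix}}+\mathrm C_{\mathbf A}t_{\rm mix},\qquad \|w\|\preccurlyeq\sqrt{\alpha t_{\rm mix}/a}\,\|\varepsilon\|_\infty .
$$
The bound $1/2$ uses $\alpha^2\sigma_{\mathbf A}^2bt_{\rm mix}\le1/\varkappa$ and $\alpha\mathrm C_{\mathbf A}t_{\rm mix}\le1/\varkappa$. Intersect this event with that of Corollary 1. Neither event depends on $\theta_0$.

By (3), the noise generated within one interval has norm at most $2u\|w\|$. Propagate these contributions using Corollary 1. Since $a\alpha b\ge1/(2\varkappa)$, the resulting geometric series is $\preccurlyeq1$. Thus $\|e_j\|\preccurlyeq\mathcal E$ at every right endpoint $j\ge n/2$.

On the interval that follows such an endpoint, (3) also gives
$$
\Big\|\sum_k\tilde{\mathbf A}(Z_k)e_{k-1}\Big\|=\|W(\mathrm I-S)^{-1}(V_0e_j+w)\|\preccurlyeq\big(\sigma_{\mathbf A}\sqrt{bt_{\rm mix}}+\mathrm C_{\mathbf A}t_{\rm mix}\big)\mathcal E .
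$$
There are at most $n/(2b)$ such intervals, and $1/b\preccurlyeq a\alpha$. Insert these bounds into the identity obtained by summing the LSA recursion:
$$
\bar{\mathbf A}(\bar\theta_n-\theta^\star)=\frac{2(e_{n/2}-e_n)}{\alpha n}-\frac2n\sum_{k=n/2+1}^n\{\varepsilon(Z_k)+\tilde{\mathbf A}(Z_k)e_{k-1}\}.\qquad∎
$$

## Appendix D. Technical lemmas

**Theorem 6** (Brailovskaya and van Handel, 2024; Bandeira et al., 2024). *Let $H$ be a self-adjoint $m\times m$ matrix that is $R$-decomposable with self-adjoint summands. For every $t\ge0$,*
$$
\mathbb P\big(\mathrm d_{\rm H}(\operatorname{sp}H,\operatorname{sp}H^{\rm fr})>C\epsilon_t(H)\big)\le2me^{-t}.
$$

This combines two results. Let $G$ be Gaussian with the mean and covariance of $H$. Let $\sigma_*$ be the largest standard deviation of $\langle y,Hy'\rangle$ over unit vectors, so that $\sigma_*\le\sigma_H\wedge v(H)$. The spectrum universality theorem of Brailovskaya and van Handel states that
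$$
\mathbb P\big(\mathrm d_{\rm H}(\operatorname{sp}H,\operatorname{sp}G)>C\{\sigma_*t^{1/2}+R^{1/3}\sigma_H^{2/3}t^{2/3}+Rt\}\big)\le me^{-t}.
$$
The two-sided theorem of Bandeira, Cipolloni, Schröder and van Handel states that
$$
\mathbb P\big(\mathrm d_{\rm H}(\operatorname{sp}G,\operatorname{sp}H^{\rm fr})>C\{(v(H)\sigma_H)^{1/2}(\log m)^{3/4}+\sigma_*t^{1/2}\}\big)\le e^{-t}.
$$
Theorem 6 is trivial for $t\le\log(2m)$, and otherwise follows by adding these bounds. A Gaussian summand is allowed in the first bound because it is a limit in law of Rademacher sums with the same covariance and arbitrarily small terms.

**Lemma 2.** *Assume UGE1.*

*(a) Let $f_k$ be vector-valued functions with $\pi(f_k)=0$ and $\pi(\|f_k\|^2)\le1$. Then*
$$
|\mathbb E_\pi\langle f_i(Z_i),f_k(Z_k)\rangle|\le2\cdot2^{-\lfloor|k-i|/t_{\rm mix}\rfloor},\qquad \mathbb E_\pi\Big\|\sum_{k=1}^mf_k(Z_k)\Big\|^2\le8mt_{\rm mix}.
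$$

*(b) Consider $m$ time intervals separated by at least $g$ steps. Under $\mathbb P_\pi$, the joint law of the chain on these intervals is within $m4^{-\lfloor g/t_{\rm mix}\rfloor}$, in total variation, of the product of their stationary laws. The same holds under any $\mathbb P_\xi$ if the first interval starts at time $g$ or later.*

*Proof.* The operator $\mathrm P^k-\pi$ has norm at most $2$ on $L^1(\pi)$ and at most $2\cdot4^{-\lfloor k/t_{\rm mix}\rfloor}$ on $L^\infty(\pi)$. Riesz-Thorin interpolation gives the first bound in (a), and summation gives the second.

For (b), condition on the earlier intervals. The first state of the next interval then has a law within $4^{-\lfloor g/t_{\rm mix}\rfloor}$ of $\pi$. Replace these laws by $\pi$ one at a time. ∎

**Lemma 3** (matrix Bernstein inequality; Tropp, 2012). *Let $W$ be a sum of independent centered $m_1\times m_2$ matrices of norm at most $R$. Then $\|W\|\le\sigma(W)\sqrt{2t}+Rt$ with probability at least $1-(m_1+m_2)e^{-t}$.*

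**Lemma 4.** *Assume UGE1. Let $F_k$ be matrix-valued functions with at most $2nd$ rows and columns. Suppose that $\pi(F_k)=0$, $\sup_z\|F_k(z)\|\le R$, and $\sigma(F_k(Z))\le s$ for $Z\sim\pi$. Then for every interval $I\subset\{1,\dots,n\}$ and every $\xi$, with $\mathbb P_\xi$-probability at least $1-\delta/(3n)$,*
$$
\Big\|\sum_{k\in I}F_k(Z_k)\Big\|\le CL^2\big(s\sqrt{|I|t_{\rm mix}}+Rt_{\rm mix}\big).
$$

*Proof.* Put $t=CL$ and $g=\lceil t\rceil t_{\rm mix}$. The first $g$ terms contribute at most $gR$. If $|I|>g$, split the remaining terms into residue classes modulo $g$. Each class has at most $|I|/g$ terms. By Lemmas 2(b) and 3, its sum has norm at most $s\sqrt{2t|I|/g}+Rt$, outside an event of probability $4nde^{-t}+n4^{-t}$. Sum over the $g\le n$ classes. ∎
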